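\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}[theorem]

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Loss}{\mathcal{L}}

\title{A Short Proof and a Correction of the Z-Learning Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Z-learning groups state-action pairs by their return distributions, using only labels that say whether two sampled returns share a bin. The main theorem of Liu et al.\ (2021) states that its error, measured against any fixed probe state-action pair, is $\tilde O(n^{-1/2})$ after $n$ samples. However, the published proof controls only the average over the probe, and we show that the statement for every probe is false: on a five-state MDP, any learner that uses these labels has error $\Omega(n^{-1/4})$ with constant probability. We give a short, self-contained proof of a corrected theorem. It consists of counting fractions, Markov's inequality and a variance identity. On average over the probe, it improves the published bound by a factor $\sqrt N$, where $N$ is the number of abstract states. For all probes at once, it gives the rate $\tilde O(n^{-1/4})$, which is optimal in $n$ up to a logarithm.
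\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent can save samples by treating state-action pairs alike when their futures are alike. \citet{liu2021return} formalize this idea as $Z^\pi$-irrelevance, an abstraction that merges two pairs only if their binned returns have the same distribution. They learn it with Z-learning, which fits an encoder and a table to same/different labels by least squares. Their Theorem 4.1 bounds the error of the learned encoder. The error is measured along the return distribution of a third pair $x'$, which we call the \emph{probe}.

The published proof covers the regression class by a net, imports a generalization bound from \citet{misra2019kinematic}, and then treats the abstract states one at a time. In this paper, we show that none of this is needed. The fitted table consists of fractions with denominator at most $n$, so the learner chooses from a finite list fixed in advance. Markov's inequality rules out the inaccurate members of that list. A variance identity then passes from the predictor to the encoder in one line.

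We do not prove the theorem exactly as printed, because \textbf{as printed it is false}. It is asserted for every probe, while its proof is valid only on average over the probe, and a rarely sampled probe can violate it. We prove the averaged statement in a stronger form, and we determine the correct rate for the worst probe. The consistency of Z-learning survives, and nothing here bears on the experiments of \citet{liu2021return}.

This paper makes three contributions:
\begin{itemize}
\item We prove the probe-averaged guarantee without citing any result, with a bound that is at least $\sqrt N$ times smaller than the published one.
\item With a few more lines we cover every probe. The published inequality holds for all probes if its integrand is squared. It holds unchanged for frequent probes, and for all probes when the binned returns are deterministic.
\item We refute the unrestricted statement, by an example that also shows our worst-probe rate to be optimal in $n$ up to a logarithm.
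\end{itemize}

\section{Related Work}

\subsection{Contrastive learning of abstractions}

The closest work is that of \citet{liu2021return}, whose analysis adapts the coupling argument of \citet[Appendix E.1]{misra2019kinematic}. We keep two of their observations: the Bayes predictor belongs to the model class, and the fitted predictor cannot distinguish two inputs with the same code. We know of no other proof of the Z-learning guarantee and of no earlier correction. In classification, \citet{breuel2007relationship} studied the probability that two labels agree, which is an inner product of posteriors. He noted that with two classes it is quadratic in the deviations of the posteriors from $1/2$. That identity drives our counterexample.

\subsection{Fast rates for least squares}

The tools we use are classical. Applying Markov's inequality directly to the exponentiated excess loss is the Cram\'er--Chernoff approach to fast rates, as in \citet{mehta2014stochastic} and \citet[Section 7.1]{vanerven2015fast}. Bounding the second moment of the excess square loss by its mean is also standard \citep[e.g.,][]{lee1998importance}. Counting possible empirical frequencies is the idea behind the method of types \citep{csiszar1998method}. The lower bound uses a routine $\chi^2$ change of measure \citep[Chapter 2]{tsybakov2009introduction}. We prove everything we need from these sources below.

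\section{Preliminary}
\label{sec:prelim}

We use the setting of \citet{liu2021return}. Fix a Markov decision process (MDP) with a finite set $\X$ of state-action pairs, a policy $\pi$, and a partition of the range of returns into $K$ equal bins. Let $z(x)\in\Delta^K$ be the distribution of the bin of the return from $x$; they write $\mathbb Z^\pi(x)$ for this vector. An encoder $\phi:\X\to[N]$ is a \emph{$Z^\pi$-irrelevance} if $\phi(x_1)=\phi(x_2)$ implies $z(x_1)=z(x_2)$. Let $\Phi_N$ be a class of encoders that contains a $Z^\pi$-irrelevance. This covers their choice of all maps $\X\to[N]$, with $N$ at least the number of distinct vectors $z(x)$. Let $d$ be a distribution on $\X$ with full support.

\textbf{Z-learning.} The dataset $\D$ consists of $n$ independent triples $(x_1,x_2,y)$. In each triple, $x_1,x_2\sim d$ are independent, a return is sampled independently from each, and $y\in\{0,1\}$ indicates that the two returns lie in different bins. Hence
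\begin{equation}
\label{eq:bayes}
f^*(x_1,x_2):=\E[y\mid x_1,x_2]=1-z(x_1)^Tz(x_2).
\end{equation}
Z-learning minimizes $\Loss(f):=\sum_{(x_1,x_2,y)\in\D}(f(x_1,x_2)-y)^2$ over the predictors $f(x_1,x_2)=w(\phi(x_1),\phi(x_2))$, where $\phi\in\Phi_N$ and $w:[N]^2\to[0,1]$ is any table. We write $\hat f$, $\hat\phi$ and $\hat w$ for the chosen minimizer and its two parts.

\textbf{Error of an encoder.} For fresh independent $x_1,x_2\sim d$ and a probe $x'\in\X$, define
\[
u_\phi:=\I[\phi(x_1)=\phi(x_2)]\,\big(z(x_1)-z(x_2)\big),\qquad
e_\phi(x'):=\E\big|z(x')^Tu_\phi\big|,\qquad
q_\phi(x'):=\E\big[(z(x')^Tu_\phi)^2\big].
\]
The expectations are over $x_1,x_2$ only, and $e_\phi\le\sqrt{q_\phi}$ by Cauchy--Schwarz. We also write $p(x'):=d(\{x:z(x)=z(x')\})$ for the frequency of the probe's return distribution.

\textbf{The published claim.} Theorem 4.1 of \citet{liu2021return} asserts that, with probability $1-\delta$, every $x'\in\X$ satisfies
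\begin{equation}
\label{eq:claim}
e_{\hat\phi}(x')\le B_n:=\sqrt{\frac{8N}{n}\Big(3+4N^2\ln n+4\ln|\Phi_N|+4\ln\frac2\delta\Big)}.
\end{equation}
Since $e_\phi\le1<B_1$, we assume $n\ge2$ throughout.

\section{Methodology}

We begin by showing why (\ref{eq:claim}) has to be modified. We then state the corrected theorem with its consequences, and compare the two proofs.

\subsection{A Lower Bound for Rare Probes}

The last step of the main display in Appendix B.2 of \citet{liu2021return} needs a bound on $\E_{x_1\sim d}[(\hat f-f^*)^2(x_1,x')]$ for a fixed $x'$. Their Lemma B.2 bounds only the average of this quantity over $x'\sim d$. What their argument yields is therefore $\E_{x'\sim d}\,e_{\hat\phi}(x')\le B_n$. The next proposition shows that no other argument can close the gap.

\begin{proposition}
\label{prop:lower}
Let $\X=\{0,1,2,3,4\}$, $K=2$ and $N=3$. For each $n$ there is a full-support distribution $d$ with the following property. For every rule, possibly randomized, that maps $\D$ to an encoder $\hat\phi:\X\to[3]$, there is a one-action MDP with at most three distinct vectors $z(x)$ on which
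\[
\Pr\Big[e_{\hat\phi}(0)\ge\tfrac1{20}\,n^{-1/4}\Big]>\tfrac15 .
\]
\end{proposition}

The proof is in Appendix \ref{app:lower}. The proposition applies to Z-learning over all $3^5$ encoders, with any rule for breaking ties from the data. For $\delta=1/5$ we have $B_n=O(\sqrt{\ln n/n})$, so (\ref{eq:claim}) fails for all large $n$, already at the single probe $x'=0$. For example, $n=10^{16}$ gives $B_n<2\cdot10^{-6}$ and $n^{-1/4}/20=5\cdot10^{-6}$. The instance depends on $n$, which is permitted because $B_n$ depends on neither the MDP nor $d$.

\subsection{The Guarantee for Z-Learning}

\begin{theorem}
\label{thm:main}
Let $\delta\in(0,1)$ and
\[
\varepsilon_n:=\frac{16}{n}\Big(2N^2\ln n+\ln|\Phi_N|+\ln\frac1\delta\Big).
\]
With probability at least $1-\delta$, the output of Z-learning satisfies both
\begin{align}
\E_{x'\sim d}\;q_{\hat\phi}(x')&\le\varepsilon_n, \label{eq:avg}\\
q_{\hat\phi}(x')&\le\min\Big\{\frac{\varepsilon_n}{p(x')},\ \sqrt{2\varepsilon_n}\Big\}\qquad\text{for every }x'\in\X. \label{eq:all}
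\end{align}
\end{theorem}

The proof is in Appendix \ref{app:main}. By (\ref{eq:all}), every probe has $e_{\hat\phi}(x')\le(2\varepsilon_n)^{1/4}$. In the setting of Proposition \ref{prop:lower}, this matches the lower bound up to a factor $O((\ln n)^{1/4})$. The first corollary expresses the theorem in terms of the published bound $B_n$.

\begin{corollary}
\label{cor:published}
With probability at least $1-\delta$, all of the following hold.
\begin{enumerate}
\item[(a)] $\E_{x'\sim d}\,e_{\hat\phi}(x')\le B_n/\sqrt N$.
\item[(b)] $q_{\hat\phi}(x')\le B_n$ for every $x'$. That is, (\ref{eq:claim}) is true with its integrand squared.
\item[(c)] $e_{\hat\phi}(x')\le B_n/\sqrt{Np(x')}$ for every $x'$. In particular, (\ref{eq:claim}) is true whenever $p(x')\ge1/N$.
\item[(d)] If every $z(x)$ is a point mass, then (\ref{eq:claim}) is true for every $x'$.
\end{enumerate}
\end{corollary}

The second corollary recovers Corollary 4.1.1 of \citet{liu2021return}. It also shows that, on a fixed instance, the left side of (\ref{eq:claim}) is eventually zero for every probe.

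\begin{corollary}
\label{cor:consistent}
Fix the MDP, $\pi$, $K$, $d$ and $\Phi_N$. Almost surely, $\hat\phi$ is a $Z^\pi$-irrelevance for all sufficiently large $n$.
\end{corollary}

\subsection{Comparison with the Published Proof}

Inequality (\ref{eq:avg}) already implies the averaged bound that the published argument gives. Its proof has three steps, each of which removes one component of that argument.

First, we use the explicit form of the minimizer in place of a cover of the regression class. There is no scale to choose and no approximation error to track. Second, because $\hat f$ itself lies in our finite list, we only need the probability that a fixed predictor fits the data at least as well as $f^*$. This takes one application of Markov's inequality, which replaces the imported generalization bound \citep[Proposition 12]{misra2019kinematic}. Third, we work with squared errors and drop the indicator at once, instead of splitting over abstract states and summing $N$ Cauchy--Schwarz bounds. That split is the source of the extra $\sqrt N$ in $B_n$.

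\section{Conclusion}

The guarantee for Z-learning has an elementary proof once it is stated correctly. The error is $\tilde O(n^{-1/2})$ for a probe drawn from the sampling distribution. For the worst probe it is $\tilde O(n^{-1/4})$, and no learner that sees only the same/different labels can improve this exponent. We have not tried to optimize the constants, the logarithm or the dependence on $N$.

\appendix

\section{The Counterexample}
\label{app:lower}

The example uses states whose first rewards are nearly fair coins, with biases of order $t$. Comparing two such states reveals their biases only at order $t^2$. A probe with a deterministic bin measures them at order $t$, but it is rarely sampled.

\begin{proof}[Proof of Proposition \ref{prop:lower}]
\textbf{The instances.} Put $\eta:=1/(16n)$ and $t:=\eta^{1/4}=n^{-1/4}/2$. Let $d(0)=\eta$ and $d(i)=(1-\eta)/4$ for $i\in[4]$. For $\sigma\in\{-1,1\}^4$, consider the one-action MDP with discount $1/3$ in which each next state is a fresh draw from $d$. Rewards are Bernoulli, with mean $1$ in state $0$ and mean $(1+\sigma_it)/2$ in state $i\in[4]$.

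Returns range over $[0,3/2]$, so the two bins meet at $3/4$. The rewards after the first contribute at most $1/2$, so the first reward determines the bin. Thus
\[
z(0)=(0,1),\qquad z(i)=\tfrac12(1-\sigma_it,\ 1+\sigma_it),\qquad f^*(i,j)=\tfrac12(1-\sigma_i\sigma_jt^2)\qquad(i,j\in[4]),
\]
and $z$ takes at most three values. Let $A_\sigma$ be the event that $\hat\phi(i)=\hat\phi(j)$ for some $i,j\in[4]$ with $\sigma_i\ne\sigma_j$. On this event, the ordered pairs $(i,j)$ and $(j,i)$ give
\[
e_{\hat\phi}(0)\ge2\Big(\frac{1-\eta}{4}\Big)^2t\ge\Big(\frac{15}{16}\Big)^2\frac{n^{-1/4}}{16}>\frac{n^{-1/4}}{20}.
\]
It remains to find a $\sigma$ for which $A_\sigma$ has probability above $1/5$ under the law $P_\sigma$ of the dataset.

\textbf{The learner on pure noise.} Let $U$ be the uniform law on the set of datasets $\Omega:=([4]\times[4]\times\{0,1\})^n$. Every encoder into $[3]$ merges two states of $[4]$. If $\D\sim U$ and $\sigma$ is uniform and independent of $\hat\phi$, these two states have opposite signs with probability $1/2$. Hence some $\sigma$ has $U(A_\sigma)\ge1/2$, and we fix it.

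\textbf{Change of measure.} Under $P_\sigma$, a triple $(i,j,y)$ with $i,j\in[4]$ has probability $(1-\eta)^2(1\pm t^2)/32$, with one sign for each value of $y$. Since $t^4=\eta$,
\[
\sum_{\D\in\Omega}\frac{U(\D)^2}{P_\sigma(\D)}
=\left[\frac{1}{2(1-\eta)^2}\Big(\frac1{1+t^2}+\frac1{1-t^2}\Big)\right]^n=(1-\eta)^{-3n}.
\]
Let $a(\D)\in[0,1]$ be the probability of $A_\sigma$ when the rule is given $\D$. By Cauchy--Schwarz and $a^2\le a$,
\[
\frac14\le\Big(\sum_{\D\in\Omega}a(\D)U(\D)\Big)^2
\le\sum_{\D\in\Omega}a(\D)^2P_\sigma(\D)\sum_{\D\in\Omega}\frac{U(\D)^2}{P_\sigma(\D)}
\le P_\sigma(A_\sigma)\,(1-\eta)^{-3n}.
\]
Therefore $P_\sigma(A_\sigma)\ge\frac14(1-3n\eta)=\frac{13}{64}>\frac15$.
\end{proof}

\section{Proof}

We derive the corollaries from Theorem \ref{thm:main} first. The proof of the theorem comes after, and uses only the definitions in Section \ref{sec:prelim}.

\subsection{Proofs of Corollaries \ref{cor:published} and \ref{cor:consistent}}

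\begin{proof}[Proof of Corollary \ref{cor:published}]
If $N=1$, then $z$ is constant and all errors vanish, so let $N\ge2$. Comparing terms gives $2\varepsilon_n\le N\varepsilon_n\le B_n^2$. Part (a) now follows from (\ref{eq:avg}) and Cauchy--Schwarz. Parts (b) and (c) follow from the second and first bounds in (\ref{eq:all}), respectively.

In (d), $|z(x')^Tu_{\hat\phi}|$ is $0$ or $1$, and it can be $1$ only if $z(x_1)$ or $z(x_2)$ equals $z(x')$. Hence $e_{\hat\phi}(x')=q_{\hat\phi}(x')\le2p(x')$. Multiplying by the first bound in (\ref{eq:all}) gives $e_{\hat\phi}(x')^2\le2\varepsilon_n\le B_n^2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:consistent}]
Suppose that $\phi$ merges $x_1$ and $x_2$ with $v:=z(x_1)-z(x_2)\ne0$. Since $z(x_1)^Tv-z(x_2)^Tv=\|v\|_2^2>0$, one of the probes $x'\in\{x_1,x_2\}$ has $z(x')^Tv\ne0$. As $d$ has full support, $\E_{x'\sim d}\,q_\phi(x')>0$. There are finitely many such $\phi$, so these values are all at least some $c>0$. With $\delta=n^{-2}$ we have $\varepsilon_n<c$ for large $n$. Then, by (\ref{eq:avg}), $\hat\phi$ fails to be a $Z^\pi$-irrelevance with probability at most $n^{-2}$. The Borel--Cantelli lemma finishes the proof.
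\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

Steps 1--3 prove (\ref{eq:avg}), and Step 4 deduces (\ref{eq:all}) from it. We write $\|g\|^2:=\E[g(x_1,x_2)^2]$ for independent $x_1,x_2\sim d$. For every $h:\X\to\mathbb R$, expanding the square gives
\begin{equation}
\label{eq:var}
\E\big[(h(x_1)-h(x_2))^2\big]=2\,\E[h(x_1)^2]-2\,(\E\,h(x_1))^2\le2\,\E[h(x_1)^2].
\end{equation}

\begin{proof}
\textbf{Step 1: the minimizer lies in a finite list.}
If the cell $(i,j)\in[N]^2$ receives a sample under $\hat\phi$, then least squares makes $\hat w(i,j)$ the mean of the labels in that cell. Otherwise we may set $\hat w(i,j)=0$ without changing $\hat\phi$ or the loss. So each entry is $0$ or $k/m$ with $1\le k\le m\le n$, which allows at most $1+n(n+1)/2\le n^2$ values. Thus $\hat f$ lies in a set $\mathcal G$ of at most $n^{2N^2}|\Phi_N|$ predictors that does not depend on the data.

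Moreover, $\Loss(\hat f)\le\Loss(f^*)$. Indeed, by (\ref{eq:bayes}), $f^*$ depends only on the codes assigned by a $Z^\pi$-irrelevance, so it is a candidate in the minimization.

\textbf{Step 2: inaccurate predictors lose to $f^*$.}
Fix $f\in\mathcal G$ and put $g:=f-f^*$. The excess loss on one triple is
\[
\ell:=(f-y)^2-(f^*-y)^2=g\,\big(g-2(y-f^*)\big)\in[-1,1].
\]
Given $(x_1,x_2)$, the noise $y-f^*$ has mean $0$ and variance at most $1/4$. Hence $\E\,\ell=\|g\|^2$ and $\E[\ell^2]\le\E[g^2(g^2+1)]\le2\|g\|^2$. By Markov's inequality, independence, and $\exp(s)\le1+s+s^2$ for $|s|\le1$,
\[
\Pr\big[\Loss(f)\le\Loss(f^*)\big]\le\big(\E\exp(-\ell/4)\big)^n
\le\Big(1-\frac{\|g\|^2}{4}+\frac{\|g\|^2}{8}\Big)^n\le\exp\Big(-\frac{n\|g\|^2}{8}\Big).
\]
Summed over the $f\in\mathcal G$ with $\|g\|^2>\varepsilon_n/2$, these probabilities total at most $|\mathcal G|\exp(-n\varepsilon_n/16)\le\delta$. So, with probability at least $1-\delta$, the function $\hat g:=\hat f-f^*$ satisfies $\|\hat g\|^2\le\varepsilon_n/2$. We fix such an outcome and write $u:=u_{\hat\phi}$ and $q:=q_{\hat\phi}$.

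\textbf{Step 3: from the predictor to the encoder.}
If $\hat\phi(x_1)=\hat\phi(x_2)$, then $\hat f(x_1,x')=\hat f(x_2,x')$, and (\ref{eq:bayes}) gives $z(x')^Tu=\hat g(x_1,x')-\hat g(x_2,x')$. Otherwise $u=0$. Applying (\ref{eq:var}) for each $x'$, we obtain (\ref{eq:avg}):
\[
\E_{x'\sim d}\,q(x')\le\E_{x',x_1,x_2\sim d}\big[(\hat g(x_1,x')-\hat g(x_2,x'))^2\big]\le2\|\hat g\|^2\le\varepsilon_n .
\]

\textbf{Step 4: every probe.}
The function $q$ is nonnegative and depends on $x'$ only through $z(x')$. Hence $p(x')q(x')\le\E_{x\sim d}\,q(x)\le\varepsilon_n$, which is the first bound in (\ref{eq:all}).

For the second, let $M:=\E[uu^T]$, and let $\tilde u$ be an independent copy of $u$, built from $\tilde x_1,\tilde x_2\sim d$. Since $\|z(x')\|_2\le1$, the value $q(x')=z(x')^TMz(x')$ is at most the Frobenius norm $\|M\|_F$. Dropping the indicator in $\tilde u$ and applying (\ref{eq:var}) with $u$ held fixed,
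\[
q(x')^2\le\|M\|_F^2=\E\big[(u^T\tilde u)^2\big]
\le\E\big[(u^Tz(\tilde x_1)-u^Tz(\tilde x_2))^2\big]
\le2\,\E\,q(\tilde x_1)\le2\varepsilon_n. \qedhere
\]
\end{proof}

\end{document}
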